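\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Convergence of the Asynchronous Proximal ADMM for Nonconvex Optimization: A Residual Based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hong proved that an asynchronous proximal version of the alternating direction method of multipliers (ADMM) converges to the stationary set of a nonconvex, nonsmooth consensus problem. We give a short, self-contained proof of this theorem that makes no use of the augmented Lagrangian. The master's update is a proximal gradient step whose error is the sum of the primal and dual residuals, and each residual is a difference of two recent gradients. Summing one inequality for the original objective then gives the result. The proof covers every stepsize allowed by the original theorem. It needs only a condition on the sum of the stepsizes that is linear, rather than quadratic, in the delays. An example with a single node shows that this condition is sharp without delay, and within a factor of four of being sharp for every delay.
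\end{abstract}

\section{Introduction}
This paper is about the problem
\begin{equation}\label{eq:problem}
\min\quad f(x):=\sum_{k=1}^{K}g_k(x)+h(x)\qquad {\rm s.t.}\quad x\in X\subseteq\mathbb{R}^N,
\end{equation}
in which each $g_k$ is smooth but need not be convex, and $h$ is convex but need not be smooth. Each $g_k$ is stored at its own node, and its gradients reach a master node with a delay.

Optimization under bounded delays goes back to the partially asynchronous model of Bertsekas and Tsitsiklis \cite{BT}. For nonconvex problems, Hong, Luo and Razaviyayn \cite{HLR} analyzed the synchronous ADMM by showing that its augmented Lagrangian decreases and is bounded below. In \cite{Hong}, Hong introduced the asynchronous proximal ADMM (Async-PADMM) and extended that method of proof to stale gradients. His argument takes four lemmas and three auxiliary functions per node, and it refers to \cite{HLR} for the stationarity of the limit points.\footnote{All comparisons here are with the December 2014 text of \cite{Hong}; we have not consulted the journal version.} Reference \cite{KJR} carries the same argument over to networks without a master, with stepsize conditions of the same form. Reference \cite{CHLW} studies a different asynchronous ADMM, in which the nodes solve subproblems.

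A second line of work deals with primal methods. Proximal gradient steps with stale aggregated gradients are analyzed for nonconvex problems in \cite{TY,PZZ,Sun}. There, as in \cite[Chapter 7]{BT}, the error due to delay is bounded by the lengths of recent steps and then absorbed into the decrease of the objective. A link between the two lines appears in \cite[Proposition 4.1]{NESTT}, where a randomized relative of the ADMM is rewritten without its dual variables.

In this paper we combine these two ideas, neither of which is ours, to prove Hong's theorem. The observation that makes the proof short is that the gradient error of the master's step is exactly the sum of the residuals in the stationarity conditions. One estimate on these residuals therefore yields descent, primal feasibility and the convergence of the multipliers. We know of no earlier proof of the theorem along these lines. No result from the works above is used.

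\section{The ADMM-based Framework}

\subsection{Preliminary}
Giving each node a copy $x_k$ of $x$ turns \eqref{eq:problem} into
\begin{equation}\label{eq:consensus}
\min\quad \sum_{k=1}^{K}g_k(x_k)+h(x)\qquad {\rm s.t.}\quad x_k=x\ \ \forall\,k,\quad x\in X.
\end{equation}
Write $g:=\sum_k g_k$. The set $X^*$ of stationary solutions of \eqref{eq:problem} consists of the points $x\in X$ with
\begin{equation}\label{eq:stationary}
h(x)\le h(u)+\langle\nabla g(x),u-x\rangle,\quad\forall\,u\in X.
\end{equation}
When $g$ is convex, these points are global minimizers. As in \cite[Theorem 2.4]{HLR}, a triple $(\{x_k\},x,\{y_k\})$ is a stationary solution of \eqref{eq:consensus} if $x_k=x$ and $y_k=-\nabla g_k(x_k)$ for all $k$, and $x$ minimizes $h(u)-\sum_k\langle y_k,u\rangle$ over $u\in X$. The set of these triples is thus
\[
Z^*=\big\{(\{x_k\},x,\{y_k\}) \;:\; x\in X^*,\ \ x_k=x,\ \ y_k=-\nabla g_k(x)\ \ \forall\,k\big\}.
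\]

We use two textbook facts. The first is the descent lemma \cite[Proposition A.24]{NLP}: if $\nabla g$ is $L$-Lipschitz, then
\begin{equation}\label{eq:descentlemma}
g(u)\le g(x)+\langle\nabla g(x),u-x\rangle+\frac{L}{2}\|u-x\|^2,\quad\forall\,u,x.
\end{equation}
The second is the first-order optimality condition: if $h$ and $X$ are convex, $q$ is differentiable, and $x$ minimizes $h+q$ over $X$, then
\begin{equation}\label{eq:firstorder}
h(x)\le h(u)+\langle\nabla q(x),u-x\rangle,\quad\forall\,u\in X.
\end{equation}
(Compare $x$ with $x+s(u-x)$, use the convexity of $h$, and let $s\downarrow0$.)

\subsection{The Algorithm}
Fix stepsizes $\rho_k>0$. At iteration $t$ the master holds the gradient of $g_k$ at an iterate whose index we denote by $[t](k)\in\{1,\dots,t\}$. The method of \cite{Hong}, with its $x_k$-subproblem solved explicitly, is as follows.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
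\centerline{\bf Algorithm 1. The Async-PADMM of \cite{Hong}}
\smallskip
Start from any $x^1$, $\{x_k^1\}$, $\{y_k^1\}$. For $t=1,2,\dots$:

\smallskip
S1) $\displaystyle x^{t+1}=\arg\min_{x\in X}\ h(x)+\sum_{k=1}^{K}\Big(\langle y_k^t,x_k^t-x\rangle+\frac{\rho_k}{2}\|x_k^t-x\|^2\Big)$.

\smallskip
S2) If a gradient has arrived from node $k$, record its index as $[t+1](k)$. Otherwise keep $[t+1](k)=[t](k)$.

\smallskip
S3) $\displaystyle x_k^{t+1}=x^{t+1}-\frac{1}{\rho_k}\big(\nabla g_k(x^{[t+1](k)})+y_k^t\big)$ for all $k$.

\smallskip
S4) $y_k^{t+1}=y_k^t+\rho_k(x_k^{t+1}-x^{t+1})$ for all $k$.
\end{minipage}}
\end{center}

Messages may be lost or arrive out of order, so $[t](k)$ need not be monotone in $t$.

\section{Convergence Analysis}
The hypotheses of \cite{Hong} are listed first.

\smallskip\noindent{\bf Assumption A.}
\begin{itemize}
\item[A1.] (On the Problem) Each $\nabla g_k$ is $L_k$-Lipschitz with $L_k>0$, the function $h$ is convex,\footnote{Either $h$ is real-valued, hence continuous, or, as usual for proximal methods, it takes values in $(-\infty,+\infty]$, is lower semicontinuous, and is finite somewhere on $X$.} the set $X$ is convex and compact, and $\underline f:=\inf_X f>-\infty$.
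\item[A2.] (On the Asynchrony) There are integers $T_k\ge0$ with $t-[t](k)\le T_k$ for all $t$ and $k$.
\item[A3.] (On the Algorithm) For every $k$,
\[
\rho_k>7L_k\qquad\text{and}\qquad \rho_k>2\Big(\frac1{\rho_k}+\frac{7L_k}{2\rho_k^2}\Big)L_k^2(T_k+1)^2+L_kT_k^2.
\]
\end{itemize}
Put $\rho:=\sum_k\rho_k$ and $L:=\sum_kL_k$. Of A3 we need only the consequence
\begin{equation}\label{eq:step}
\rho>\sum_{k=1}^{K}L_k\Big(2T_k+\frac32\Big).
\end{equation}
It holds because A3 gives $\rho_k>L_k\max\{7,T_k^2\}$, while $2T_k+\frac32$ is less than $7$ for $T_k\le2$ and less than $T_k^2$ for $T_k\ge3$.

Define the dual and primal residuals
\[
a_k^t:=y_k^t+\nabla g_k(x^t),\qquad b_k^t:=\rho_k(x_k^t-x^t),
\]
and let
\[
e^t:=\sum_{k=1}^K(a_k^t+b_k^t),\qquad r_t:=\sum_{k=1}^K\big(\|a_k^t\|+\|b_k^t\|\big),\qquad d_t:=\|x^{t+1}-x^t\|.
\]
Thus $\|e^t\|\le r_t$. Finally, let $t_0:=\max_kT_k+3$. The first lemma bounds the residuals by the most recent steps.

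\begin{lemma}\label{lem:residual}
Under A1 and A2, for all $t\ge t_0$,
\begin{equation}\label{eq:residual}
r_t\le\sum_{k=1}^{K}L_k\Big(\sum_{i=1}^{T_k}d_{t-i}+\sum_{i=1}^{T_k+1}d_{t-i}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Substituting S3 into S4 gives $y_k^t=-\nabla g_k(x^{[t](k)})$ for $t\ge2$, and S4 itself says $b_k^t=y_k^t-y_k^{t-1}$. Hence, for $t\ge3$,
\begin{equation}\label{eq:ab}
a_k^t=\nabla g_k(x^t)-\nabla g_k(x^{[t](k)}),\qquad
b_k^t=\nabla g_k(x^{[t-1](k)})-\nabla g_k(x^{[t](k)}).
\end{equation}
By A2, the two indices in $a_k^t$ lie between $t-T_k$ and $t$, and the two in $b_k^t$ lie between $t-T_k-1$ and $t$. Two iterates with indices between $t-m$ and $t$ are at distance at most $\sum_{i=1}^{m}d_{t-i}$. Since $\nabla g_k$ is $L_k$-Lipschitz, \eqref{eq:residual} follows.
\end{IEEEproof}

The second lemma shows that the steps are square summable.

\begin{lemma}\label{lem:sum}
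Under A1, A2 and \eqref{eq:step}, we have $\sum_t d_t^2<\infty$.
\end{lemma}
\begin{IEEEproof}
At $x^{t+1}$, the smooth part of the objective in S1 has gradient
\[
\sum_{k=1}^K\big(-y_k^t+\rho_k(x^{t+1}-x_k^t)\big)=\nabla g(x^t)-e^t+\rho(x^{t+1}-x^t).
\]
So \eqref{eq:firstorder} reads
\begin{equation}\label{eq:vi}
h(x^{t+1})\le h(u)+\big\langle\nabla g(x^t)-e^t+\rho(x^{t+1}-x^t),\,u-x^{t+1}\big\rangle,\quad\forall\,u\in X.
\end{equation}
For $t\ge t_0$, take $u=x^t$ here and add the bound \eqref{eq:descentlemma} for $g(x^{t+1})$. The terms containing $\nabla g(x^t)$ cancel, leaving
\begin{equation}\label{eq:descent}
f(x^{t+1})\le f(x^t)-\Big(\rho-\frac L2\Big)d_t^2+r_td_t.
\end{equation}
Let $S_n:=\sum_{t=1}^nd_t^2$ and $C:=\sum_kL_k(2T_k+1)$. By the Cauchy--Schwarz inequality, $\sum_{t=t_0}^nd_{t-i}d_t\le S_n$ whenever $1\le i<t_0$. The coefficients in \eqref{eq:residual} add up to $C$, so $\sum_{t=t_0}^nr_td_t\le CS_n$. Summing \eqref{eq:descent} from $t_0$ to $n$ therefore gives
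\[
\Big(\rho-\frac L2-C\Big)S_n\le f(x^{t_0})-\underline f+\Big(\rho-\frac L2\Big)S_{t_0-1}.
\]
The factor on the left is positive by \eqref{eq:step}. The right side is finite and does not depend on $n$.
\end{IEEEproof}

The convergence theorem of \cite{Hong} now follows by taking limits in \eqref{eq:vi}.

\begin{theorem}\label{thm:main}
Let A1 and A2 hold, together with A3 or, more generally, \eqref{eq:step}. Then Algorithm 1 has the following properties.
\begin{enumerate}
\item $\|x_k^t-x^t\|\to0$ for every $k$.
\item The triple $z^t:=(\{x_k^t\},x^t,\{y_k^t\})$ satisfies $\dist(z^t,Z^*)\to0$. Moreover, $\dist(x^t,X^*)\to0$ and $\dist(x_k^t,X^*)\to0$ for every $k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:sum} gives $d_t\to0$, and then Lemma \ref{lem:residual} gives $r_t\to0$. In particular $b_k^t\to0$, which is part 1.

Because $X$ is compact, every subsequence of iterations has a further subsequence along which $x^t$ converges to some $\bar x\in X$. Along it, $x^{t+1}\to\bar x$ and $e^t\to0$. As $h$ is lower semicontinuous, \eqref{eq:vi} becomes \eqref{eq:stationary} in the limit, so $\bar x\in X^*$. Also $x_k^t\to\bar x$ and $y_k^t\to-\nabla g_k(\bar x)$, since $b_k^t\to0$ and $a_k^t\to0$. Thus every subsequence of $\{z^t\}$ has a further subsequence converging to a point of $Z^*$, and so $\dist(z^t,Z^*)\to0$. This distance bounds both $\dist(x^t,X^*)$ and $\dist(x_k^t,X^*)$.
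\end{IEEEproof}

A corollary in \cite{Hong} relaxes A3 at nodes where $g_k$ is convex or concave. Each of its two rules implies \eqref{eq:relaxed} below, so the next statement recovers both, without assuming convexity or concavity.

\begin{corollary}
Under A1 and A2, the conclusions of Theorem \ref{thm:main} hold if, for every $k$,
\begin{equation}\label{eq:relaxed}
\rho_k>2\Big(\frac1{\rho_k}+\frac{L_k}{2\rho_k^2}\Big)L_k^2(T_k+1)^2+L_kT_k^2.
\end{equation}
\end{corollary}
\begin{IEEEproof}
With $s=\rho_k/L_k$ and $T=T_k$, condition \eqref{eq:relaxed} is $s>T^2+(2/s+1/s^2)(T+1)^2$. The right side decreases in $s$. At $s=2T+\frac32$ it equals
\[
T^2+\frac{4(T+1)^3}{(2T+\frac32)^2}=T^2+T+\frac32+\frac{\frac34T+\frac58}{(2T+\frac32)^2}>2T+\frac32,
\]
where we used $T^2\ge T$. Hence \eqref{eq:relaxed} forces $s>2T+\frac32$, and \eqref{eq:step} follows.
\end{IEEEproof}

\begin{remark}
{\it (On the Relationship with \cite{Hong})} The formula for $y_k^t$ and the bound on $y_k^t-y_k^{t-1}$ used in Lemma \ref{lem:residual} are already in the proof of the first lemma of \cite{Hong}. The other three lemmas there compare the local models and bound the augmented Lagrangian from above and from below. They are needed because the Lagrangian evaluates $g_k$ at the unconstrained copy $x_k^t$. Here function values are taken only at $x^t\in X$, where $f$ is bounded below by hypothesis, and the single inequality \eqref{eq:descent} replaces all three.
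\end{remark}

\begin{remark}
{\it (On the Relationship with Primal Methods)} Let $\iota_X$ be the indicator function of $X$. By \eqref{eq:ab} and \eqref{eq:vi}, for $t\ge3$,
\[
x^{t+1}=\prox_{(h+\iota_X)/\rho}\Big[x^t-\frac1\rho\sum_{k=1}^K\big(2\nabla g_k(x^{[t](k)})-\nabla g_k(x^{[t-1](k)})\big)\Big].
\]
Without delay this is the forward-reflected-backward method of Malitsky and Tam \cite{MT}, studied for nonconvex problems in \cite{WW}. With delay it is an aggregated gradient method for the components $2g_k$ and $-g_k$, and Lemma \ref{lem:sum} follows the pattern of \cite[Lemma 2]{PZZ} and \cite[Lemma 1]{Sun}. Applying the latter result directly to these components would require $\rho>L(3\max_kT_k+\frac92)$. A3 does not guarantee this, as $T_k=1$ and $\rho_k=7.25L_k$ show.
\end{remark}

\section{An Example}
This section is not part of the proof. It shows how close \eqref{eq:step} is to being necessary.

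\subsection{The Setup}
Take $K=N=1$, $g_1(x)=x^2/2$, $h=0$ and $X=[-1,1]$, so that $L=1$ and $X^*=\{0\}$. Fix an integer $T\ge0$ and refresh the gradient once every $m=T+1$ iterations:
\[
[t](1)=1+m\lfloor(t-1)/m\rfloor.
\]
Then A2 holds with $T_1=T$. Let $0<\rho\le(T+3)/2$, and start from
\[
(x_1^1,x^1,y_1^1)=(1-2/\rho,\ 1,\ -1).
\]

\subsection{The Results}
Step S1 projects $x_1^t+y_1^t/\rho$ onto $X$, so $x^2=\max\{-1,1-3/\rho\}$. For $2\le t\le m$ we have $y_1^t=-1$ and $x_1^t=x^t$, and hence $x^{t+1}=\max\{-1,x^t-1/\rho\}$. It follows that
\[
x^{m+1}=\max\{-1,\ 1-(T+3)/\rho\}=-1.
\]
The gradient is refreshed at this point, and S3 and S4 give
\[
(x_1^{m+1},x^{m+1},y_1^{m+1})=(-1+2/\rho,\ -1,\ 1).
\]
This is the negative of the initial state, so by symmetry the iterates have period $2m$. Infinitely often $|x^t|=1$ and $|x_1^t-x^t|=2/\rho$, and both parts of Theorem \ref{thm:main} fail.

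For this problem \eqref{eq:step} reads $\rho>2T+\frac32$. The two thresholds $(T+3)/2$ and $2T+\frac32$ coincide at $T=0$, and their ratio $(4T+3)/(T+3)$ is less than $4$ for every $T$.

\section{Conclusion}
We have proved the convergence of the Async-PADMM from one bound on its residuals and one inequality for the objective. The proof also shows that the sum of the stepsizes needs to grow only linearly with the delays, and the example shows that this order cannot be improved. We have not determined the best constant when the delay is positive.

\end{document}
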